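\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\ex}{{\rm E\,}}
\newcommand{\convd}{\stackrel{\mathcal D}{\rightarrow}}

\begin{document}
\title{Minimax risk in deconvolution under a vanishing error variance: less noise can be worse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $X_j=Y_j+\sigma Z_j$, $j=1,\ldots,n$, are observed. The $Y$'s have an unknown density $f$ in a H\"older class of order $\alpha$, with no condition on its tails, and the $Z$'s have a known density $k$ with mean zero and variance one. We study how the minimax root mean square error $R_n(\sigma)$ for $f(x)$ can depend on $\sigma\in(0,1]$. We prove inequalities valid for every $k$. We then construct one $k$, with a zero-free characteristic function, that realises along subsequences every dependence which they allow, up to factors $n^{o(1)}$. Reducing the noise can worsen the rate: the bound $R_n(\sigma)\le CR_n(1)^{\alpha/(\alpha+1)}$ always holds, and its exponent is sharp. For ordinary smooth and supersmooth errors with enough moments, whose characteristic function has finitely many zeros of finite multiplicity, we find the order of $R_n(\sigma)$ for all $n$ and $\sigma$. If there are zeros and all are simple, then in a range of noise levels the asymptotic variance of a kernel estimator is inversely proportional to the error variance, and we prove a matching local lower bound.

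{\sl Running title:} Less noise can be worse
\end{abstract}

\section{Introduction}

In density deconvolution one observes
\[
X_j=Y_j+\sigma Z_j,\qquad j=1,\ldots,n,
\]
where all variables on the right are independent. The $Y$'s have an unknown density $f$, while the density $k$ of the $Z$'s and the noise level $\sigma\in(0,1]$ are known. Write $\phi_u(t)=\int e^{ity}u(y)dy$ and $\phi_{emp}(t)=n^{-1}\sum_je^{itX_j}$. The standard estimator, due to Carroll and Hall (1988) and Stefanski and Carroll (1990), is
\begin{equation}\label{est}
f_{nh}(x)=\frac1{2\pi}\int e^{-itx}\frac{\phi_w(ht)\phi_{emp}(t)}{\phi_k(\sigma t)}dt,
\end{equation}
with a kernel $w$ and a bandwidth $h$. We fix $w$ so that $\phi_w$ is even and infinitely differentiable, takes values in $[0,1]$, equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

Let $\alpha,L>0$, let $\ell$ be the largest integer strictly below $\alpha$, and put
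\[
[u]=\sup_{y\ne z}\frac{|u^{(\ell)}(y)-u^{(\ell)}(z)|}{|y-z|^{\alpha-\ell}}.
\]
Denote by $\F$ the set of all densities on $\mathbb R$ with $[f]\le L$. The minimax risk
\[
R_n(\sigma)=\inf_T\sup_{f\in\F}\big(\ex[(T-f(x))^2]\big)^{1/2},
\]
where $T$ ranges over all estimators, does not depend on $x$. Set
\[
s_*=\frac1{2\alpha+1},\qquad \theta_*=\frac{\alpha}{2\alpha+1}.
\]
Without errors the risk has order $n^{-\theta_*}$. For fixed $\sigma$ and zero-free $\phi_k$, Fan (1991) found the order $n^{-\alpha/(2\alpha+2\beta+1)}$ for ordinary smooth errors, where $\phi_k$ decays like $|t|^{-\beta}$. For supersmooth errors, where it decays exponentially, the order is logarithmic.

These slow rates led Fan (1992) and Delaigle (2008) to let $\sigma=\sigma_n$ tend to zero. In that model van Es and Gugushvili (2008) proved three central limit theorems for \eqref{est}. The first covers the case where $\sigma_n/h_n$ has a finite limit. It asks of $\phi_k$ only that it be zero-free with a bounded derivative, and it has the error-free normalisation $\sqrt{nh_n}$. The other two cover the case $\sigma_n/h_n\to\infty$, for zero-free $\phi_k$ with a supersmooth or an ordinary smooth tail. The rates that they lead to improve as $\sigma_n$ decreases, in line with the view of a small error variance as the ideal situation.

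One may hope to extend this picture in two ways: to errors that satisfy only the conditions of the first theorem, and to errors whose characteristic function has zeros. We show how far either extension can go, for any estimator. Our main result describes, at the level of exponents, all the shapes that $\sigma\mapsto R_n(\sigma)$ can take along subsequences of $n$. This function need not be increasing. There is a zero-free $\phi_k$ for which, up to logarithms, every fixed $\sigma$ gives the error-free rate $n^{-\alpha/(2\alpha+1)}$, whereas $\sigma_n=n^{-1/(2\alpha+2)}$ gives only $n^{-\alpha/(2\alpha+2)}$. If zeros are allowed, elementary densities show a similar reversal.

The mechanism is as follows. If $\phi_k$ nearly vanishes around $t_0$, the data say little about $\phi_f$ in a band around $t_0/\sigma$. Reducing $\sigma$ moves the band to higher frequencies, where a smooth $f$ has less to hide. But it also widens the band, and this effect can prevail.

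The closest earlier results on zeros of $\phi_k$ concern fixed $\sigma$; see Hall and Meister (2007), Delaigle and Meister (2011), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). The last paper shows how the multiplicity of the zeros and the tails of $f$ affect pointwise rates for convolutions of uniform errors. We take two devices from this literature: perturbing $f$ at frequencies near a zero, and moving a zero off the real axis before inverting. Durot and Mukherjee (2024) obtain minimax rates under vanishing noise for Wasserstein loss. Lehmann (1988) observed that reducing the scale in a location experiment need not make it more informative in Blackwell's sense. We know of no earlier description of the possible dependence of deconvolution rates on $\sigma$, nor of an earlier example in which letting $\sigma\to0$ worsens the rate.

Section \ref{results} states the results and Section \ref{examples} works them out for three error densities. Section \ref{proofs} contains the proofs.

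\section{Results}\label{results}

We write $a\asymp b$ if $a/b$ stays between two positive constants that do not depend on $n$ or $\sigma$.

\subsection{The case of an arbitrary error density}

Here we only standardise the errors.

\bigskip
{\bf Assumption A.} The variable $Z$ has a density $k$, with $\ex[Z]=0$ and $\ex[Z^2]=1$.
\bigskip

This implies $|\phi_k'|\le1$. Hence, if $\phi_k$ is also zero-free, $k$ meets the conditions on the errors in the first theorem of van Es and Gugushvili (2008).

\begin{theorem}\label{T1}
Let Assumption A hold. There are constants $c,C>0$, depending only on $\alpha$ and $L$, such that for all $n\ge1$ and $0<\sigma\le\tau\le1$,
\begin{gather}
cn^{-\theta_*}\le R_n(\sigma)\le C(n^{-\theta_*}+\sigma^\alpha),\label{u1}\\
(\sigma/\tau)^\alpha R_n(\tau)\le R_n(\sigma)\le(\tau/\sigma)R_n(\tau),\label{u2}\\
R_n(\tau)\ge c\min\Big\{(\sigma/\tau)^{1/2}R_n(\sigma),\ \frac1{\tau\sqrt n}\Big\}.\label{u3}
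\end{gather}
Consequently,
\begin{equation}\label{u4}
\sup_{0<\sigma\le1}R_n(\sigma)\le CR_n(1)^{\alpha/(\alpha+1)}.
\end{equation}
\end{theorem}

The bounds \eqref{u1} are essentially classical, cf.\ Fan (1992). By \eqref{u2}, dividing the noise level by a factor multiplies the risk by at most that factor. By \eqref{u3}, the loss is at most of the order of its square root when $R_n(\tau)<c/(\tau\sqrt n)$.

At the level of exponents there are no other constraints. For $n\ge2$ define the \emph{risk profile} $\theta_n$ by
\[
R_n(n^{-s})=n^{-\theta_n(s)},\qquad 0\le s\le s_*.
\]
Larger values of $s$ give the error-free rate, by \eqref{u1}. Let $\Theta$ be the set of Lipschitz functions $\theta$ on $[0,s_*]$ such that
\begin{itemize}
\item[(P1)] $\alpha s\le\theta(s)\le\theta_*$ for all $s$;
\item[(P2)] $-1\le\theta'(s)\le\alpha$ for almost all $s$;
\item[(P3)] $\theta'(s)\ge-1/2$ for almost all $s$ with $\theta(s)+s>1/2$.
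\end{itemize}

\begin{theorem}\label{T2}
(i) Under Assumption A, even if $k$ depends on $n$, the sequence $(\theta_n)$ is relatively compact in $C[0,s_*]$ and its limit points belong to $\Theta$.

(ii) There is a density $k$, not depending on $n$, that satisfies Assumption A, has a zero-free characteristic function, and for which the set of limit points of $(\theta_n)$ is exactly $\Theta$.
\end{theorem}

Thus, for a single sample size, the risk can rise and fall by powers of $n$ any prescribed number of times as the noise is reduced. Theorem \ref{T2} is about subsequences, and we do not determine which profiles are limits along the full sequence. The next examples hold for all $n$.

\begin{theorem}\label{T3}
For every integer $m\ge1$ there is a density $k$ that satisfies Assumption A, has a zero-free characteristic function, and is such that
\[
c(\log n)^{-\alpha}\le\frac{R_n(\sigma)}{n^{-\theta_*}+\min\{\sigma^\alpha,\ \sigma^{-1}n^{-1/(2m)}\}}\le C(\log n)^3
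\]
for all $n\ge2$ and $0<\sigma\le1$. The constants depend only on $\alpha$, $L$ and $m$.
\end{theorem}

The case $m=1$ is the example from the Introduction. If $1/(2m)\le\theta_*$, then up to logarithms $R_n(1)$ has order $n^{-1/(2m)}$ and $\sup_\sigma R_n(\sigma)$ has order $n^{-\alpha/(2m(\alpha+1))}$. So the exponent in \eqref{u4} is sharp for every $\alpha$.

\subsection{The case of finitely many zeros}

The densities in Theorems \ref{T2} and \ref{T3} are built for the purpose. We now keep the usual tail behaviour of $\phi_k$ and allow zeros instead.

\bigskip
{\bf Assumption B.}

(i) Assumption A holds.

(ii) As $t\to\infty$, either $|\phi_k(t)|\asymp t^{-\beta}$ and $\phi_k'(t)=O(t^{-\beta-1})$ for some $\beta>0$ (the ordinary smooth case), or $-\log|\phi_k(t)|\asymp t^\lambda$ for some $\lambda>0$ (the supersmooth case).

(iii) The set $\mathcal Z$ of real zeros of $\phi_k$ is finite and non-empty. For some integer $m\ge1$ we have $\ex[|Z|^{m+1}]<\infty$, and the largest multiplicity of a zero is $m$.
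\bigskip

The tail conditions of van Es and Gugushvili (2008) imply (ii). Put $N=n\sigma^{2\alpha+1}$ and
\[
\Psi_n(\sigma)=n^{-\theta_*}+
\begin{cases}
\sigma^\alpha N^{-\alpha/(2\alpha+2\beta+1)}&\text{in the ordinary smooth case,}\\
\sigma^\alpha(\log(2+N))^{-\alpha/\lambda}&\text{in the supersmooth case.}
\end{cases}
\]
This is the rate found by balancing their normalising sequences against a bias of order $h^\alpha$. For large $N$ the corresponding bandwidth is $h=\sigma/r$, with
\begin{equation}\label{r}
r=N^{1/(2\alpha+2\beta+1)}\qquad\text{or}\qquad r=(a_0\log N)^{1/\lambda},
\end{equation}
respectively. Here $a_0>0$ is a sufficiently small constant depending on $k$.

\begin{theorem}\label{T4}
Under Assumption B, for $n\ge1$ and $0<\sigma\le1$,
\[
R_n(\sigma)\asymp\Psi_n(\sigma)+\min\{\sigma^\alpha,\ \sigma^{-1}n^{-1/(2m)}\}.
\]
If Assumption B (i)--(ii) holds and $\phi_k$ is zero-free, then $R_n(\sigma)\asymp\Psi_n(\sigma)$.
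\end{theorem}

For fixed $\sigma$, simple zeros add a term of order $n^{-1/2}$ and do not affect the rate. For $\sigma=n^{-1/(2\alpha+2)}$, a single pair of simple zeros prevents every estimator from attaining $\Psi_n(\sigma)$.

Simple zeros also produce a further type of normal limit. For $m=1$ define
\[
\kappa=\sum_{\zeta\in\mathcal Z}\frac1{|\phi_k'(\zeta)|^2},\qquad
S(z)=\sum_{\zeta\in\mathcal Z}\frac{ie^{i\zeta z}}{\phi_k'(\zeta)}.
\]
The function $S$ is real, because $\phi_k'(-t)=-\overline{\phi_k'(t)}$. Read \eqref{est} as a principal value integral at the zeros. With $G_n$ the empirical distribution function of the $X$'s, let
\[
\tilde f_{nh}(x)=f_{nh}(x)+\Big(G_n(x)-\frac12\Big)\frac1{n\sigma}\sum_{j=1}^nS\Big(\frac{X_j-x}{\sigma}\Big).
\]

\begin{theorem}\label{T5}
Let Assumption B hold with $m=1$, and suppose that
\begin{equation}\label{range}
n\sigma_n^{2\alpha+2}\to\infty,\qquad \sqrt n\,\sigma_n\Psi_n(\sigma_n)\to0.
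\end{equation}

(i) Let $h=\sigma_n/r$, with $r$ as in \eqref{r}. For every $f\in\F$, with distribution function $F$,
\begin{align*}
\sqrt n\,\sigma_n(f_{nh}(x)-f(x))&\convd\mathcal N(0,\kappa/4),\\
\sqrt n\,\sigma_n(\tilde f_{nh}(x)-f(x))&\convd\mathcal N\big(0,\kappa F(x)(1-F(x))\big).
\end{align*}

(ii) Let $f_0$ be an everywhere positive density with $[f_0]<L$ and distribution function $F_0$. For every $\epsilon>0$,
\[
\liminf_{n\to\infty}\ \inf_T\sup_{f\in\F,\ \|f/f_0-1\|_\infty\le\epsilon}
n\sigma_n^2\,\ex[(T-f(x))^2]\ge\kappa F_0(x)(1-F_0(x)).
\]
\end{theorem}

Condition \eqref{range} forces $\sigma_n\to0$. It holds whenever $\sigma_nn^{1/(2\alpha+2)}$ tends to infinity slowly enough. In this range, halving the error variance doubles the asymptotic variance. Part (ii) shows that the effect is present near a fixed density, so it is not an artefact of the widely spread densities in $\F$. The factor $F(1-F)$ and the estimated weight in $\tilde f_{nh}$ have precedents in uniform deconvolution with fixed noise; see Groeneboom and Jongbloed (2003) and van Es (2011).

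\section{Examples}\label{examples}

In the first two examples $\alpha=2$ and $\beta=2$. The rate for fixed $\sigma$ is then $n^{-2/9}$, as for Laplace errors.

First take the density $\frac14(z^2-|z|+1)e^{-|z|}$, whose characteristic function is $(1-t^2)^2/(1+t^2)^3$, and rescale it to variance one. Here $m=2$. By Theorem \ref{T4}, $R_n(n^{-s})\asymp n^{-\theta(s)}$, where $\theta$ is piecewise linear with the following vertices.
\[
\begin{array}{c|cccc}
s&0&1/68&1/12&1/5\\\hline
\theta(s)&2/9&4/17&1/6&2/5
\end{array}
\]
Every sequence $\sigma_n=n^{-s}$ with $1/36<s<1/9$ gives a worse rate than any fixed noise level. For $\alpha\ge5/2$ the same density attains \eqref{u4} up to a constant.

Next let $k(z)=3|z|e^{-\sqrt6|z|}$, so that $\phi_k(t)=(1-t^2/6)/(1+t^2/6)^2$. Now $m=1$ and $\kappa=48$, and the vertices are as follows.
\[
\begin{array}{c|cccc}
s&0&5/34&1/6&1/5\\\hline
\theta(s)&2/9&6/17&1/3&2/5
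\end{array}
\]
Theorem \ref{T5} applies for $5/34<s<1/6$, where $f_{nh}(x)$ has asymptotic variance $12/(n\sigma_n^2)$.

Finally, rescale the density $z^2e^{-z^2/2}/\sqrt{2\pi}$, whose characteristic function is $(1-t^2)e^{-t^2/2}$. At $\sigma=n^{-1/(2\alpha+2)}$ the risk has order $n^{-\alpha/(2\alpha+2)}$. Multiplying $\sigma$ by $(\log n)^{\alpha/(2\alpha+2)}$ divides this order by the same factor.

No reversal is possible for self-decomposable errors, such as normal or Laplace errors. For these, a sample at a higher noise level can be generated by adding independent noise to the data.

\section{Proofs}\label{proofs}

We take $x=0$ and let Assumption A hold. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha$ and $L$. Let $k_\sigma$ be the density of $\sigma Z$, let $w_h=h^{-1}w(\cdot/h)$, and let $V$ be the space of real integrable functions $u$ with $[u]<\infty$.

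The kernel $w$ is a Schwartz function whose moments of positive order vanish. Taylor's formula therefore gives
\begin{equation}\label{bias}
\|u-u*w_h\|_\infty\le C[u]h^\alpha,\qquad u\in V,\ h>0.
\end{equation}
Taking $h=1$ shows that functions in $V$ are bounded, and that $\|f*k_\sigma\|_\infty\le\|f\|_\infty\le C$ for $f\in\F$. We also use the standard interpolation inequality $\|u^{(j)}\|_\infty\le C([u]+\|u\|_\infty)$, $j\le\ell$.

For a bounded function $H$ with compact support, put $\check H(z)=(2\pi)^{-1}\int e^{itz}H(t)dt$ and
\[
T_H=\frac1{2\pi}\int H(\sigma t)\phi_{emp}(t)dt=\frac1{n\sigma}\sum_{j=1}^n\check H(X_j/\sigma).
\]
For $f\in\F$,
\begin{equation}\label{var}
\ex[|T_H-\ex[T_H]|^2]\le C\min\Big\{\frac{\|\check H\|_\infty^2}{n\sigma^2},\ \frac{\|\check H\|_2^2}{n\sigma}\Big\}.
\end{equation}
Translating $H$ does not change $|\check H|$.

We need two classical facts. The first is that the minimax risk over $\F$ from direct observations is at least $cn^{-\theta_*}$; see Farrell (1972) and Tsybakov (2009, Chapter 2). Since noise can be added to direct observations, this gives the lower bound in \eqref{u1}. The second is the two-point bound (Tsybakov 2009, Theorem 2.2): if $f_0,f_1\in\F$, $g_i=f_i*k_\sigma$ and $\int(g_1-g_0)^2/g_0\le1/n$, then $R_n(\sigma)\ge c|f_1(0)-f_0(0)|$.

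\begin{lemma}\label{L1}
Let $W\ge1$ and $p_W(y)=W/(W^2+y^2)$. If $u\in V$ satisfies
\[
[u]\le1,\qquad |u|\le p_W,\qquad \int\frac{(u*k_\sigma)^2}{p_W}\le\frac1n,
\]
then $R_n(\sigma)\ge c|u(0)|$.
\end{lemma}

\begin{proof}
Let $f_0=p_{DW}/\pi$, with $D=D(\alpha,L)\ge1$ so large that $[f_0]\le L/4$. Then $f_0\ge p_W/(\pi D)$. We have $P(|\sigma Z|\le2)\ge1/2$, and $p_W(y-z)\ge p_W(y)/9$ for $|z|\le2$. Hence $g_0\ge cp_W$.

The number $\bar u=\int u=\int u*k_\sigma$ satisfies $\bar u^2\le\pi/n$, by the Cauchy--Schwarz inequality. For a small $\epsilon=\epsilon(\alpha,L)$, the function $f_1=f_0+\epsilon(u-\bar uf_0)$ therefore belongs to $\F$, and
\[
\int\frac{(g_1-g_0)^2}{g_0}=\epsilon^2\Big(\int\frac{(u*k_\sigma)^2}{g_0}-\bar u^2\Big)\le\frac1n.
\]
The two-point bound gives $R_n(\sigma)\ge c(|u(0)|-n^{-1/2})$. The lemma follows, since $n^{-1/2}\le n^{-\theta_*}\le CR_n(\sigma)$.
\end{proof}

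\begin{proof}[Proof of Theorem \ref{T1}]
We have $|\phi_k|\ge1/2$ on $[-1/2,1/2]$. For $h=\max\{2\sigma,n^{-s_*}\}$, the estimator \eqref{est} thus has bias at most $Ch^\alpha$ and variance at most $C/(nh)$, by \eqref{bias}, \eqref{var} and Parseval's identity. This completes the proof of \eqref{u1}.

Put $\nu=\sigma/\tau$. Dividing data at level $\sigma$ by $\nu$ produces data at level $\tau$ with target density $\nu f(\nu\,\cdot)\in\F$. Hence $R_n(\sigma)\le R_n(\tau)/\nu$.

In the other direction, fix $\epsilon\in(0,1)$ and a density $f_*$ with $[f_*]\le\epsilon L$. Multiply data at level $\tau$ by $\nu$. Independently keep each observation with probability $p=(1-\epsilon)\nu^{\alpha+1}$, and otherwise replace it by a draw from $f_**k_\sigma$. The result is a sample at level $\sigma$ with target density
\[
(1-\epsilon)\nu^\alpha f(\cdot/\nu)+(1-p)f_*\in\F.
\]
Randomisation does not reduce the minimax quadratic risk, so $(1-\epsilon)\nu^\alpha R_n(\tau)\le R_n(\sigma)$. Letting $\epsilon\downarrow0$ proves \eqref{u2}.

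For \eqref{u3} we use a modulus of continuity and its behaviour under dilation, in the manner of Donoho and Liu (1991) and Donoho and Low (1992). Let
\[
\omega(\sigma)=\sup\{|u(0)|:u\in V,\ [u]\le1,\ \|u*k_\sigma\|_2\le n^{-1/2}\}.
\]
As $|\phi_k(\sigma t)|\ge1/2$ for $|t|\le1/2$, Parseval's identity gives $|u*w_2(0)|\le C\|u*k_\sigma\|_2$. With \eqref{bias}, this shows that $\omega(\sigma)\le C$. Inequality \eqref{u3} follows from the three bounds
\begin{equation}\label{three}
R_n(\sigma)\le C\omega(\sigma),\qquad
\omega(\tau)\ge\nu^{1/2}\omega(\sigma),\qquad
R_n(\tau)\ge c\min\Big\{\omega(\tau),\frac1{\tau\sqrt n}\Big\}.
\end{equation}

For the first, give $V\times L_2$ the seminorm $(u,g)\mapsto\omega(\sigma)([u]+\sqrt n\|g\|_2)$. It dominates the linear functional $(u,u*k_\sigma)\mapsto u(0)$, which is defined on a subspace. The Hahn--Banach and Riesz theorems yield a linear functional $\Lambda$ on $V$ and a function $\psi$ such that
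\[
u(0)=\Lambda(u)+\int\psi\,(u*k_\sigma),\qquad
|\Lambda(u)|\le\omega(\sigma)[u],\qquad
\|\psi\|_2\le\sqrt n\,\omega(\sigma).
\]
The estimator $n^{-1}\sum_j\psi(X_j)$ has bias at most $L\omega(\sigma)$ and variance at most $C\omega(\sigma)^2$.

For the second, note that $\tilde u=\nu^{1/2}u(\nu\,\cdot)$ satisfies $[\tilde u]\le[u]$ and $\|\tilde u*k_\tau\|_2=\|u*k_\sigma\|_2$.

For the third, let $a\le C$ denote the minimum in \eqref{three}. The constraints defining $\omega(\tau)$ are translation invariant, so every admissible $u$ has $\|u\|_\infty\le\omega(\tau)$. Scaling down a nearly extremal function gives an admissible $u$ with $a/2\le|u(0)|\le\|u\|_\infty\le a$. We localise it by the cut-off $\chi(y)=\phi_w(y)$. Then $[\chi u]\le C$, $|\chi u|\le Cp_1$ and
\[
(\chi u)*k_\tau(y)=\chi(y)\,u*k_\tau(y)+\ex\big[u(y-\tau Z)\{\chi(y-\tau Z)-\chi(y)\}\big].
\]
Let $\|\cdot\|_*$ be the norm of $L_2((1+y^2)dy)$. We have $\|\chi(\cdot-z)-\chi\|_*\le C|z|$, by the mean value theorem for $|z|\le1$ and by the triangle inequality for $|z|>1$. Minkowski's inequality now gives
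\[
\|(\chi u)*k_\tau\|_*\le\sqrt{2/n}+Ca\tau\ex[|Z|]\le Cn^{-1/2}.
\]
Lemma \ref{L1}, applied to $c\chi u$ with $W=1$, gives $R_n(\tau)\ge ca$.

To obtain \eqref{u4}, use \eqref{u2} with $\tau=1$ when $\sigma^{\alpha+1}\ge R_n(1)$. Otherwise use \eqref{u1}, together with $cn^{-\theta_*}\le R_n(1)\le C$.
\end{proof}

The next two lemmas bound, from below and from above, the effect of an interval on which $\phi_k$ is small.

\begin{lemma}\label{L2}
Let $0<\gamma\le t_0$ and $\epsilon>0$, and suppose that $|\phi_k(t)|+\gamma|\phi_k'(t)|\le\epsilon$ for $|t-t_0|\le\gamma$. Put $U=\sigma/\gamma$ and $W=\max\{U,1\}$. Then
\begin{equation}\label{low}
R_n(\sigma)\ge c\min\Big\{\Big(\frac\sigma{t_0}\Big)^\alpha,\ \frac1W,\ \frac1{\epsilon\sqrt{nUW}}\Big\}.
\end{equation}
In particular, if $\epsilon=Bn^{-1/2}$ with $B\ge1$, then
\begin{equation}\label{low2}
R_n(\sigma)\ge cB^{-1}\min\{(\sigma/t_0)^\alpha,\ 1,\ \gamma/\sigma\}.
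\end{equation}
\end{lemma}

\begin{proof}
Let $a$ be the minimum in \eqref{low}, and let $u(y)=aw(y/U)\cos(t_0y/\sigma)$. Since $1/U\le t_0/\sigma$, we have $[u]\le Ca(t_0/\sigma)^\alpha\le C$. Also $|u(y)|\le Ca/(1+y^2/W^2)\le Cp_W(y)$. The Fourier transform of $u*k_\sigma$ is
\[
\Phi(t)=\frac{aU}2\Big\{\phi_w\Big(\frac{\sigma t-t_0}\gamma\Big)+\phi_w\Big(\frac{\sigma t+t_0}\gamma\Big)\Big\}\phi_k(\sigma t).
\]
Its support has measure at most $4/U$, and $|\Phi|\le CaU\epsilon$, $|\Phi'|\le CaU^2\epsilon$. Parseval's identity gives
\[
\int\frac{(u*k_\sigma)^2}{p_W}=\frac1{2\pi}\Big(W\|\Phi\|_2^2+\frac{\|\Phi'\|_2^2}W\Big)\le Ca^2\epsilon^2UW\le\frac Cn.
\]
As $w(0)>0$, Lemma \ref{L1} applied to $cu$ proves \eqref{low}. Then \eqref{low2} follows from $U\le W$.
\end{proof}

By a \emph{dip} we mean a location $t_j>0$, an integer order $m_j\ge1$ and parameters $0\le\delta_{j1}\le\cdots\le\delta_{jm_j}\le1$. We associate with it the quantity
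\begin{equation}\label{b}
b_j(n,\sigma)=\min\Big\{\Big(\frac\sigma{t_j}\Big)^\alpha,\ \frac{n^{-1/(2m_j)}}\sigma,\ 
\frac1{\delta_{j2}\cdots\delta_{jm_j}\sqrt{n\sigma\max\{\sigma,\delta_{j1}\}}}\Big\}.
\end{equation}
An empty product is one, and $1/0=\infty$.

\begin{lemma}\label{L3}
Let $0<d\le1$ and $M\ge1$. Take $J\ge0$ dips such that $t_j\ge2d$ and the intervals $[t_j-d,t_j+d]$ are disjoint. Suppose that
\[
Q_j(v)\phi_k(t_j+v)=\prod_{l=1}^{m_j}(\delta_{jl}-iv),\qquad |v|\le d,
\]
where $Q_j$ is continuously differentiable and $|Q_j|+|Q_j'|\le M$. Let $\mu(r)$ be the infimum of $|\phi_k(t)|$ over those $t\in[0,r]$ with $|t-t_j|\ge d/2$ for all $j$. Then for every $h>0$,
\[
R_n(\sigma)\le C\Big((J+1)h^\alpha+\frac1{\mu(\sigma/h)\sqrt{nh}}+M\sum_{j=1}^J2^{m_j}b_j(n,\sigma)\Big),
\]
where $C$ depends only on $\alpha$, $L$ and $d$.
\end{lemma}

\begin{proof}
We may assume $\mu(\sigma/h)>0$. Put $\chi(v)=\phi_w(v/d)$ and $\Xi(t)=1-\sum_j\chi(|t|-t_j)\in[0,1]$. Let $f^\circ$ have Fourier transform $\phi_f(t)\Xi(\sigma t)$. Then $f-f^\circ$ is the convolution of $f$ with a function of $L_1$ norm at most $2J\|w\|_1$, so $[f^\circ]\le C(J+1)$. Moreover,
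\[
f(0)=f^\circ(0)+2\sum_{j=1}^J{\rm Re}\,B_j(f),
\]
where
\begin{equation}\label{band}
B_j(u)=\frac1{2\pi}\int\chi(\sigma t-t_j)\phi_u(t)dt=\frac1\sigma\int e^{it_jy/\sigma}\check\chi(y/\sigma)u(y)dy.
\end{equation}
We estimate the terms separately and add their root mean square errors.

For $f^\circ(0)$ use $T_H$ with $H(t)=\phi_w(ht/\sigma)\Xi(t)/\phi_k(t)$, set to zero where the numerator vanishes. Its mean is $f^\circ*w_h(0)$. Thus \eqref{bias} and \eqref{var} give the first two terms of the bound.

Now fix $j$ and write $m=m_j$, $\delta_l=\delta_{jl}$. With $h'=2\sigma/t_j$, the function $\phi_w(h't)$ vanishes on the support of $\chi(\sigma t-t_j)$. Hence
\[
|B_j(f)|=|B_j(f-f*w_{h'})|\le C(\sigma/t_j)^\alpha.
\]
So the estimator zero achieves the first entry of \eqref{b}.

For the other entries take $\eta>0$, put
\[
H(v)=\frac{\chi(v)Q_j(v)}{\prod_{l=1}^m(\delta_l+\eta-iv)},
\]
and estimate $B_j(f)$ by $T_{H(\cdot-t_j)}$. By the Cauchy--Schwarz inequality and Parseval's identity, the transform of the numerator has $L_1$ norm at most $C(\|\chi Q_j\|_2+\|(\chi Q_j)'\|_2)\le CM$. Division by $\delta-iv$, for $\delta>0$, convolves the transform with $e^{\delta z}1_{\{z<0\}}$. The $L_1$, $L_2$ and supremum norms of this function are $1/\delta$, $(2\delta)^{-1/2}$ and $1$. Use the $L_1$ norm for the factors with $l\ge2$, and either of the other norms for $l=1$. By Young's inequality and \eqref{var}, the standard deviation is at most
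\begin{equation}\label{sd}
\frac{CM}{\prod_{l\ge2}(\delta_l+\eta)\,\sqrt{n\sigma\max\{\sigma,\delta_1\}}}.
\end{equation}

The bias is given by \eqref{band} with $u=f$ and with $\chi$ replaced by
\[
G(v)=\chi(v)\Big\{\prod_{l=1}^m\Big(1-\frac\eta{\delta_l+\eta-iv}\Big)-1\Big\}.
\]
Expand the braces into $2^m-1$ non-empty products. Each factor $\eta/(\delta_l+\eta-iv)$ corresponds to convolution with a function of $L_1$ norm at most one and supremum norm $\eta$. Hence $\|\check G\|_\infty\le C2^m\eta$. Since $\int f=1$, the bias is at most $C2^m\eta/\sigma$. Together with \eqref{sd}, the choice $\eta=n^{-1/(2m)}$ gives the second entry of \eqref{b}. A sufficiently small $\eta$ gives the third.
\end{proof}

We next construct characteristic functions with prescribed dips. The starting point is
\[
\phi_0(t)=\frac12(1+|t|)e^{-|t|}+\frac1{2+\log(1+t^2)}.
\]
This is the average of two characteristic functions. One belongs to the density $(2/\pi)(1+z^2)^{-2}$. The other is $\int_0^\infty(1+t^2)^{-y/2}e^{-y}dy$, which belongs to a mixture of symmetrised gamma densities. Both laws have mean zero and variance one. So $\phi_0$ belongs to a density $k_0$ that satisfies Assumption A, and $k_0(z)\ge\pi^{-1}(1+z^2)^{-2}$. For $t\ge2$ we have $\phi_0(t)\asymp1/\log t$, and the first four derivatives of $\phi_0$ are $O(1/\log t)$.

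For a dip with positive parameters put
\[
D_j(v)=\prod_{l=1}^{m_j}\big\{1-\phi_w(v)+\phi_w(v)(\delta_{jl}-iv)\big\}.
\]
Each factor has positive real part. It equals $\delta_{jl}-iv$ for $|v|\le1/2$ and equals one for $|v|\ge1$. For $|v|\ge1/4$ its modulus is at least $\max\{1-\phi_w(v),\phi_w(v)/4\}\ge1/5$.

\begin{lemma}\label{L4}
There is a constant $A_0\ge5$ with the following property. Take a sequence of dips with positive parameters, whose locations are at least $3$ and at least $3$ apart, and suppose that
\begin{equation}\label{sum}
\sum_j\frac{A_0^{m_j}}{\log t_j}\le1.
\end{equation}
Then there is a density $k$ that satisfies Assumption A and has
\[
\phi_k(t)=\phi_0(t)\prod_jD_j(t-t_j)\ne0,\qquad t\ge0.
\]
For this density and all $n\ge2$,
\begin{equation}\label{up}
R_n(\sigma)\le C(\log n)^3\Big(n^{-\theta_*}+\sup_jb_j(n,\sigma)\Big).
\end{equation}
Furthermore, for $0<\gamma\le1/2$ the hypothesis of Lemma \ref{L2} holds at $t_0=t_j$ with
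\begin{equation}\label{eps}
\epsilon=C^{m_j}\prod_{l=1}^{m_j}\max\{\delta_{jl},\gamma\}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Delta_j(t)=\phi_0(t)(D_j(t-t_j)-1)$ is supported in $[t_j-1,t_j+1]$. By Leibniz's rule, it and its first four derivatives are bounded by $C^{m_j}/\log t_j$, whatever the parameters $\delta_{jl}\in(0,1]$. Let $k_j(z)=\pi^{-1}{\rm Re}\int e^{-itz}\Delta_j(t)dt$. Four integrations by parts show that, for a suitable $A_0$,
\[
|k_j(z)|\le\frac{C^{m_j}}{(1+z^2)^2\log t_j}\le\frac{A_0^{m_j}}{\log t_j}k_0(z).
\]
By \eqref{sum}, the function $k=k_0+\sum_{j\ge1}k_j$ satisfies $0\le k\le2k_0$. The supports of the $\Delta_j$ are disjoint, so $k$ has the stated Fourier transform. This agrees with $\phi_0$ near the origin. Hence $k$ is a density with mean zero and variance one.

Apply Lemma \ref{L3} to the dips with $t_j\le n+1$, taking $d=1/2$, $Q_j(v)=1/\phi_0(t_j+v)$ and $h=n^{-s_*}$. By \eqref{sum}, there are at most $\log(n+1)$ such dips, and each has $5^{m_j}\le\log(n+1)$. The remaining dips do not affect $\phi_k$ on $[0,n]$. So we can take $M\le C\log n$, and $\mu(\sigma/h)\ge\mu(n)\ge c(\log n)^{-2}$. This proves \eqref{up}.

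Finally, \eqref{eps} follows from the product rule, since $|\phi_0|\le1$, $|\phi_0'|\le1$ and $|\delta_{jl}-iv|\le2\max\{\delta_{jl},\gamma\}$ for $|v|\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) By \eqref{u2}, all difference quotients of $\theta_n$ lie in $[-1,\alpha]$. By \eqref{u1}, $\alpha s-o(1)\le\theta_n(s)\le\theta_*+o(1)$ uniformly in $s$. The Arzel\`a--Ascoli theorem gives relative compactness, and every limit point $\theta$ satisfies (P1) and (P2). For $s<s'$, inequality \eqref{u3} with $\tau=n^{-s}$ and $\sigma=n^{-s'}$ gives
\[
\theta(s)\le\max\{\theta(s')+(s'-s)/2,\ 1/2-s\}.
\]
This implies (P3).

(ii) Fix $\theta\in\Theta$ and $p\in(0,s_*)$, and put $q=\theta(p)$. For each large $n$ we design one dip, whose order does not depend on $n$, with two properties. Its quantity \eqref{b} satisfies
\begin{equation}\label{goal1}
b(n,n^{-s})\le n^{-\theta(s)}\qquad\text{for all }s\in[0,s_*],
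\end{equation}
and every density from Lemma \ref{L4} that has this dip satisfies
\begin{equation}\label{goal2}
R_n(n^{-p})\ge n^{-q}(\log n)^{-\alpha-1}.
\end{equation}

The location can be any number
\begin{equation}\label{loc}
t\in[n^{q/\alpha-p}\log n,\ 2n^{q/\alpha-p}\log n].
\end{equation}
Here $q/\alpha-p\ge0$ by (P1), and $(n^{-p}/t)^\alpha\ge n^{-q}(2\log n)^{-\alpha}$. For $s\ge p$, property (P2) gives
\[
b(n,n^{-s})\le(n^{-s}/t)^\alpha\le n^{-q-\alpha(s-p)}\le n^{-\theta(s)}.
\]
It remains to secure \eqref{goal1} for $s<p$, and \eqref{goal2}. There are two cases.

Suppose first that $p+q\le1/2$. Choose an order $m\ge2$ with $m(p+q)\ge1/2$. Put $\gamma=n^{-p-q}$ and define $\delta$ by $\gamma\delta^{m-1}=n^{-1/2}$. Then $\gamma\le\delta\le1$, and we take the parameters $(\gamma,\delta,\ldots,\delta)$. For $s<p$, the third entry of \eqref{b} and (P2) give
\[
b(n,n^{-s})\le\gamma n^s=n^{-q-(p-s)}\le n^{-\theta(s)}.
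\]
In \eqref{eps} we have $\epsilon=C^mn^{-1/2}$, and $\gamma/\sigma=n^{-q}$ at $\sigma=n^{-p}$. So \eqref{low2} gives \eqref{goal2} for large $n$.

Suppose next that $p+q>1/2$. Take order one and the parameter $\delta=n^{2q+p-1}$. Then $\delta\ge n^{-p}$, and $\delta\to0$ because $2q+p<2\theta_*+s_*=1$. The third entry of \eqref{b} gives
\[
b(n,n^{-s})\le\min\{n^{-(1/2-s)},\ n^{-q-(p-s)/2}\}.
\]
Let $s<p$. If $\theta(s)\le1/2-s$, then \eqref{goal1} holds at $s$. Otherwise $\theta(y)+y>1/2$ for all $y\in[s,p]$, since this sum is non-decreasing by (P2). Then (P3) gives $\theta(s)\le q+(p-s)/2$, and again \eqref{goal1} holds. For \eqref{goal2}, use \eqref{low} with $\gamma=\delta$, $\epsilon=C\delta$ and $\sigma=n^{-p}$. Here $W=1$ and $\epsilon\sqrt{nUW}=C\sqrt{n\sigma\delta}=Cn^q$, as required.

We now combine these dips in one density. Since $C[0,s_*]$ is separable, there is a sequence $\theta^{(i)}\in\Theta$ that has every element of $\Theta$ as a limit point. At stage $i$ choose $n_i>n_{i-1}$, with $n_0=1$. Add the $i$ dips that belong to $n=n_i$, $\theta=\theta^{(i)}$ and the grid points $p=ls_*/(i+1)$, $l=1,\ldots,i$. We take $n_i$ so large that \eqref{goal1} and \eqref{goal2} apply and the following conditions hold.
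\begin{itemize}
\item[(a)] The new locations are distinct multiples of $3$, and they exceed $n_{i-1}$ and all earlier locations.
\item[(b)] The new dips contribute at most $2^{-i}$ to \eqref{sum}.
\item[(c)] Every earlier dip has $b_j(n_i,\sigma)\le n_i^{-\theta_*}\log n_i$ for $n_i^{-s_*}\le\sigma\le1$.
\end{itemize}
Conditions (a) and (b) can be met because the left endpoint and the length of \eqref{loc} tend to infinity while the orders stay fixed. For (c), there are finitely many earlier dips and their parameters are positive. Hence $b_j(n,\sigma)\le C_j(n\sigma)^{-1/2}\le C_jn^{-\theta_*}$ for $\sigma\ge n^{-s_*}$, with $C_j$ independent of $n$.

Let $k$ be the density that Lemma \ref{L4} assigns to all these dips. Dips from stages after $i$ have $b_j(n_i,\sigma)\le n_i^{-\alpha}\le n_i^{-\theta_*}$, by (a). Thus \eqref{up}, \eqref{goal1}, (c) and $\theta^{(i)}\le\theta_*$ give
\[
R_{n_i}(n_i^{-s})\le C(\log n_i)^4n_i^{-\theta^{(i)}(s)},\qquad 0\le s\le s_*.
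\]
With \eqref{goal2}, this shows that $\theta_{n_i}-\theta^{(i)}$ tends to zero uniformly on the $i$th grid. Both functions have Lipschitz constant at most $\max\{1,\alpha\}$, so $\|\theta_{n_i}-\theta^{(i)}\|_\infty\to0$. Every element of $\Theta$ is therefore a limit point of $(\theta_n)$, and by (i) there are no others.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Constants may now depend on $m$. Apply Lemma \ref{L4} with $t_j=\exp(2^jA_0^m)$, $m_j=m$ and $\delta_{jl}=\exp(-t_{j+1})$, for $j\ge1$. The upper bound follows from \eqref{up} and the first two entries of \eqref{b}.

For large $n$ choose $j$ with $t_j\le\log n<t_{j+1}$, and let $\gamma=n^{-1/(2m)}$. Then $\delta_{jl}\le1/n\le\gamma$, so $\epsilon=Cn^{-1/2}$ in \eqref{eps}. By \eqref{low2},
\[
R_n(\sigma)\ge c\min\{(\sigma/\log n)^\alpha,\ \sigma^{-1}n^{-1/(2m)}\}.
\]
Combining this with \eqref{u1} proves the lower bound. The finitely many remaining $n$ are covered by \eqref{u1} alone.
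\end{proof}

In the last two proofs, constants may also depend on $k$.

\begin{proof}[Proof of Theorem \ref{T4}]
Note that $n^{-\theta_*}=\sigma^\alpha N^{-\theta_*}$. If $N$ is bounded by a fixed constant, both sides of the assertion have order $n^{-\theta_*}$, by \eqref{u1}. So assume that $N$ is large. Then $r\ge1$ in \eqref{r} and $\Psi_n(\sigma)\asymp(\sigma/r)^\alpha$.

Let $t_1,\ldots,t_J$ be the positive zeros, with multiplicities $m_j$; in the zero-free case $J=0$. Choose $d\le1$ so that $t_j\ge2d$ and the intervals $[t_j-d,t_j+d]$ are disjoint. By Taylor's formula,
\[
\frac{\phi_k(t_j+v)}{v^{m_j}}=\int_0^1\frac{(1-y)^{m_j-1}}{(m_j-1)!}\phi_k^{(m_j)}(t_j+yv)dy.
\]
This function is zero-free on $[-d,d]$, and it is continuously differentiable by the moment condition. Lemma \ref{L3} therefore applies with all $\delta_{jl}=0$ and a fixed $M$. In the ordinary smooth case $\mu(r)\ge cr^{-\beta}$. In the supersmooth case $\mu(r)\ge cN^{-1/4}$ if $a_0$ is small enough. In both cases, for $h=\sigma/r$,
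\begin{equation}\label{main}
\frac1{\mu(r)\sqrt{nh}}=\frac{\sigma^\alpha\sqrt{r/N}}{\mu(r)}\le C(\sigma/r)^\alpha.
\end{equation}
This proves the upper bound.

For the lower bound use Lemma \ref{L2} with $t_0=2r$ and $\gamma=r$. Then $W=1$, and the last entry of \eqref{low} equals $\sigma^\alpha\sqrt{r/N}/\epsilon$. In the ordinary smooth case we can take $\epsilon=Cr^{-\beta}$, which gives $R_n(\sigma)\ge c(\sigma/r)^\alpha$.

In the supersmooth case first replace $a_0$ by a constant so large that $|\phi_k|\le N^{-2}$ on $[r,\infty)$. This does not change the order of $r$. Since $|\phi_k''|\le1$, Taylor's formula with increment $2/N$ gives $|\phi_k'|\le2/N$ there. So we can take $\epsilon=3r/N$, and again $R_n(\sigma)\ge c(\sigma/r)^\alpha$.

Finally, let $t_0$ be a positive zero of multiplicity $m$ and put $\gamma=dn^{-1/(2m)}$. Lemma \ref{L2} applies with $\epsilon=Cn^{-1/2}$, and \eqref{low2} gives the remaining term.
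\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Write $\sigma=\sigma_n$. By \eqref{range}, $\sigma\to0$, $N\to\infty$ and $r\to\infty$.

(i) Take $d$ as in the previous proof and $\chi(v)=\phi_w(v/d)$. For large $n$,
\[
\frac{\phi_w(t/r)}{\phi_k(t)}=\sum_{\zeta\in\mathcal Z}\frac{\chi(t-\zeta)}{\phi_k'(\zeta)(t-\zeta)}+H(t),
\]
where $H$ vanishes outside $[-r,r]$ and $|H|\le C/\mu(r)$. As $\chi$ is even,
\[
\frac1{2\pi}\,{\rm p.v.}\!\int e^{ivz}\frac{\chi(v)}v\,dv=i\Sigma(z),\qquad \Sigma(z)=\int_0^z\check\chi(y)dy.
\]
The function $\Sigma-\frac12{\rm sgn}$ is bounded and square integrable. Consequently,
\[
f_{nh}(0)=\frac1{n\sigma}\sum_{j=1}^n\Big\{\frac12{\rm sgn}(X_j)S(X_j/\sigma)+K_n(X_j/\sigma)\Big\},
\]
where $K_n=(\Sigma-\frac12{\rm sgn})S+\check H$ satisfies $\|K_n\|_2^2\le Cr/\mu(r)^2$. By \eqref{main} and \eqref{range},
\[
\ex[K_n(X_1/\sigma)^2]\le C\sigma r/\mu(r)^2\le Cn\sigma^2\Psi_n(\sigma)^2\to0.
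\]
So the centred contribution of $K_n$ is negligible after multiplication by $\sqrt n\,\sigma$.

The truncated integrals that define the principal value are bounded uniformly in $z$ and in the truncation, because the sine integral is bounded. Dominated convergence then gives $\ex[f_{nh}(0)]=f*w_h(0)$. By \eqref{bias} and \eqref{range}, the bias is negligible too.

For a constant $a$ consider the uniformly bounded variables
\[
V_{nj}=\big(\tfrac12{\rm sgn}(X_j)+a\big)S(X_j/\sigma).
\]
The trigonometric sum $S$ has no constant term, and the constant term of $S^2$ is $\kappa$. Since $f*k_\sigma\to f$ in $L_1$, the Riemann--Lebesgue lemma gives
\[
\ex[V_{n1}]\to0,\qquad \ex[V_{n1}^2]\to\kappa\,\ex\big[(\tfrac12{\rm sgn}(Y_1)+a)^2\big].
\]
The limit is $\kappa/4$ for $a=0$, and $\kappa F(0)(1-F(0))$ for $a=F(0)-1/2$. The central limit theorem for bounded triangular arrays proves the first assertion. Next, $\ex[S(X_1/\sigma)]=0$ because $\phi_k$ vanishes on $\mathcal Z$. Hence $n^{-1/2}\sum_jS(X_j/\sigma)=O_P(1)$. As $G_n(0)\to F(0)$ in probability, Slutsky's lemma gives the second assertion.

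(ii) Let $A\not\equiv0$ be real and infinitely differentiable with compact support. Fix $B>0$ and, for $|\xi|\le B$, put
\[
u(y)=A(y)\sum_{\zeta\in\mathcal Z}\frac{e^{i\zeta y/\sigma}}{|\phi_k'(\zeta)|^2},\qquad
f_\xi=f_0+\frac\xi{\sqrt n\,\sigma}\Big(u-f_0\int u\Big).
\]
The function $u$ is real, $u/f_0$ is bounded uniformly in $n$, $\int u\to0$ and $[u]=O(\sigma^{-\alpha})$. By \eqref{range}, $f_\xi\in\F$ for large $n$, and $f_\xi/f_0\to1$ uniformly in $y$ and $\xi$. The same then holds for $g_\xi/g_0$, where $g_\xi=f_\xi*k_\sigma$.

For $\zeta\in\mathcal Z$ we have $\ex[e^{-i\zeta Z}]=0$ and $\ex[Ze^{-i\zeta Z}]=i\overline{\phi_k'(\zeta)}$. Expanding $A(y-\sigma Z)$ therefore gives, uniformly in $y$,
\[
u*k_\sigma(y)=-\sigma A'(y)S(y/\sigma)+O(\sigma^2).
\]
Let $I$ be a compact interval that contains all points within distance one of the support of $A$. On $I$, the density $g_0$ converges uniformly to $f_0>0$. Outside $I$, the Cauchy--Schwarz inequality gives
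\[
\int_{I^c}\frac{(u*k_\sigma)^2}{g_0}\le\int_{I^c}\frac{u^2}{f_0}*k_\sigma\le P(\sigma|Z|\ge1)\int\frac{u^2}{f_0}=o(\sigma^2).
\]
By the Riemann--Lebesgue lemma, the Fisher information about $\xi$ in the whole sample is thus at most
\[
\frac{1+o(1)}{\sigma^2}\int\frac{(u*k_\sigma)^2}{g_0}=\kappa\int\frac{(A')^2}{f_0}+o(1),
\]
uniformly in $|\xi|\le B$.

The van Trees inequality (Gill and Levit 1995) states that the Bayes quadratic risk for $\xi$ is at least the reciprocal of the sum of the mean Fisher information and the information of the prior. We use the prior density $B^{-1}\cos^2(\pi\xi/(2B))$ on $[-B,B]$, whose information is $\pi^2/B^2$. The quantity $\sqrt n\,\sigma f_\xi(0)$ is affine in $\xi$, with slope tending to $\kappa A(0)$. Letting $n\to\infty$ and then $B\to\infty$, we find that the lower limit in (ii) is at least
\[
\kappa A(0)^2\Big/\int\frac{(A')^2}{f_0}.
\]

It remains to maximise over $A$. The functions $A'/f_0$ are dense in the mean zero subspace of $L_2(f_0)$, since a function orthogonal to all of them has distributional derivative zero. Also, $A(0)$ is the inner product in $L_2(f_0)$ of $A'/f_0$ and $1_{(-\infty,0]}-F_0(0)$. The supremum of the last display is therefore $\kappa F_0(0)(1-F_0(0))$.
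\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Ann. Statist.} 49, 615--649.
\item Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.} 83, 1184--1186.
\item Delaigle, A. (2008). An alternative view of the deconvolution problem. \emph{Statist. Sinica} 18, 1025--1045.
\item Delaigle, A. and Meister, A. (2011). Nonparametric function estimation under Fourier-oscillating noise. \emph{Statist. Sinica} 21, 1065--1092.
\item Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19, 668--701.
\item Donoho, D.L. and Low, M.G. (1992). Renormalization exponents and optimal pointwise rates of convergence. \emph{Ann. Statist.} 20, 944--970.
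\item Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. Preprint.
\item van Es, B. (2011). Combining kernel estimators in the uniform deconvolution problem. \emph{Statist. Neerlandica} 65, 275--296.
\item van Es, B. and Gugushvili, S. (2008). Asymptotic normality of the deconvolution kernel density estimator under the vanishing error variance. arXiv:0807.3540.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\item Fan, J. (1992). Deconvolution with supersmooth distributions. \emph{Canad. J. Statist.} 20, 155--169.
\item Farrell, R.H. (1972). On the best obtainable asymptotic rates of convergence in estimation of a density function at a point. \emph{Ann. Math. Statist.} 43, 170--180.
\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
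\item Goldenshluger, A. and Kim, T. (2021). Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. arXiv:2101.02491.
\item Groeneboom, P. and Jongbloed, G. (2003). Density estimation in the uniform deconvolution model. \emph{Statist. Neerlandica} 57, 136--157.
\item Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. \emph{Ann. Statist.} 35, 1535--1558.
\item Lehmann, E.L. (1988). Comparing location experiments. \emph{Ann. Statist.} 16, 521--533.
\item Stefanski, L.A. and Carroll, R.J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21, 169--184.
\item Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.
\end{list}

\end{document}
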